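# Causal Discovery from Subsampled Time Series with Proxies and Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

When a time series is recorded only every $k$ steps, direct and indirect effects become hard to tell apart. Liu, Sun, Hu and Wang (2023) proposed to separate them nonparametrically with a proxy test. Their argument needs an acyclic summary graph, and their test can miss a true edge even with unlimited data. We prove an identifiability theorem that has neither restriction and recovers every causal mechanism as well as the graph. Under completeness and a weak form of faithfulness, the observed distribution and the dynamics of the roots determine the whole process. All other mechanisms may be nonlinear, non-additive, discrete or continuous, and may form feedback loops. The idea is to use upstream variables twice: as proxies, to reconstruct a series in which the downstream variables are measured one step later, and then as instruments. We also identify the root dynamics in two nonparametric classes, one of which reveals $k$. The theorem has no exceptional set, and counterexamples show that neither the root condition nor either completeness condition can be deleted.

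## 1 Introduction

Measurements of a dynamical system are often far slower than the interactions inside it. The states between two measurements are then hidden, and they act as both mediators and confounders. A graph fitted to the recorded series can therefore differ greatly from the true one.

For linear models with non-Gaussian noise, the true dynamics can be recovered [4, 5]. Methods based on conditional independence allow nonlinear models, but return an equivalence class [6, 7]. For linear models with mixed sampling frequencies, extended Yule–Walker equations and instrumental processes give identification [8, 9, 10]. For diffusions with a known acyclic graph, the drift can be recovered from the stationary law [11].

The closest work is that of Liu et al. [1]. Their Theorem 3.5 states that the summary graph of a nonparametric model is identifiable under faithfulness, self causation, smoothness and completeness. The proof uses that an ancestor of a variable is not also its descendant, so it does not cover feedback. It also treats a certain integral equation as solvable only when an edge is absent. The published version of the underlying test makes this a separate assumption and notes that it can fail [2, Assumption 4.16 and Remark 4.17]; see also [3]. Such a failure already occurs in a subsampled system with two variables.

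**Example 1.1.** Take a Gaussian autoregression with summary graph $X_1\to X_2$ and nonzero self effects. Given $X(0)=(a,s)$, write $X_1(k)\sim\mathcal N(\alpha a,\sigma_1^2)$ and $X_2(k)\sim\mathcal N(\beta a+\gamma s,\sigma_2^2)$. At the population level, the proxy test removes the edge if some $h$ satisfies
$$p(x_2\mid a,s)=\int h(x_2,x_1,s)\,p(x_1\mid a,s)\,dx_1 .$$
For every sufficiently weak edge, $|\beta|\sigma_1<|\alpha|\sigma_2$. The normal density with mean $\beta x_1/\alpha+\gamma s$ and variance $\sigma_2^2-\beta^2\sigma_1^2/\alpha^2$ then solves the equation exactly, so the true edge is removed.

In this paper we reconstruct the one-step mechanisms and read the edges from them. Suppose that we know the dynamics of a set $A$ of variables with no outside parents. We show that the data then determine the law of the *staggered* series
$$\big(X_A(nk),\ X_{V\setminus A}(nk+1)\big)_{n\in\mathbb Z},$$
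although this series is never recorded. Comparing it with the recorded series isolates a single step of the downstream dynamics, with the history of $X_A$ as an instrument. Starting from the roots and repeating this step identifies the whole system.

Several ingredients are classical. Inverting a proxy with a known error mechanism follows Kuroki and Pearl [12], and identification through a complete instrument follows Newey and Powell [13]. Lagged instruments appear in the linear theory of [8, 9], where some variables must be observed at the true rate. Reversibility was used against aliasing by Hansen and Scheinkman [14]. Our treatment of additive roots adapts the "no common zeros" principle of blind channel identification [15]. To our knowledge, the reconstruction of the staggered series and the resulting reduction to the roots are new.

We make three contributions:

1. We identify all mechanisms and the summary graph nonparametrically, allowing feedback, without smoothness or any assumption on the power of a proxy test.
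2. We give a constructive algorithm, which attains the parametric rate on finite state spaces.
3. We verify the assumptions in broad model classes, and show by counterexamples that the root and completeness conditions are needed.

Section 2 gives the setting, Section 3 the identifiability results, and Section 4 the algorithm. Section 5 examines the assumptions, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminary

**Time series model.** Let $V=\{1,\dots,d\}$, and let each $X_i$ take values in a standard Borel space. We consider a stationary process $(X(t))_{t\in\mathbb Z}$ with
$$X_i(t)=f_i\big(X_{\mathbf{PA}_i}(t-1),N_i(t)\big).\tag{1}$$
The noises $N_1(t),\dots,N_d(t)$ are mutually independent and independent of the past, and their laws do not depend on $t$. The *mechanism* $P_i$ is the conditional law of $X_i(1)$ given $X(0)$. Thus $X$ is a Markov chain with kernel $P=\bigotimes_iP_i$. Kernels are compared up to null sets of the stationary law $\pi$.

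**Subsampling.** The *observed law* is the law of $(X(nk))_{n\in\mathbb Z}$, where $k\ge1$. It is determined by the law of the pair $(X(0),X(k))$. A feature is *identifiable* in a class of models if any two members with the same observed law share it.

**Graph terminologies.** The *summary graph* has an edge $j\to i$, for $j\ne i$, when $j\in\mathbf{PA}_i$. It may contain cycles.

**Definition 2.1 (Ancestral sets and root blocks).** A set $A\subseteq V$ is *ancestral* if $\mathbf{PA}_i\subseteq A$ for every $i\in A$. A *root block* is a minimal nonempty ancestral set. We write $R$ for the union of the root blocks.

Root blocks are the strongly connected components with no incoming edge. In an acyclic graph they are single variables. For ancestral $A$, the process $X_A$ is Markov with kernel $P_A=\bigotimes_{i\in A}P_i$. Its *observed history* is
$$\mathcal H_A=\big(X_A(0),X_A(-k),X_A(-2k),\dots\big).$$

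**Assumption 2.2 (Weak faithfulness).**

- (a) If $j\to i$, then $X_i(1)\not\perp X_j(0)\mid X_{V\setminus\{j\}}(0)$.
- (b) If $A$ is not ancestral, then $X_A(k)\not\perp X_{V\setminus A}(0)\mid X_A(0)$.

**Remark 2.3.** Both parts follow from two assumptions of [1]: faithfulness to the full time DAG, and self causation ($i\in\mathbf{PA}_i$ for all $i$). Part (a) concerns adjacent vertices. For (b), take $j\to i$ with $j\notin A$ and $i\in A$. The path $X_j(0)\to X_i(1)\to\cdots\to X_i(k)$ is open given $X_A(0)$.

**Proxies and instruments.** We call $W$ *complete for* $U$ if every bounded measurable $g$ with $E[g(U)\mid W]=0$ almost surely satisfies $g(U)=0$ almost surely.

**Assumption 2.4 (Completeness).** There are ancestral sets $R=A_0\subsetneq A_1\subsetneq\cdots\subsetneq A_m=V$ such that, for $0\le j<m$:

- (a) (Proxy) $X_{A_j}(k)$ is complete for $X_{A_j}(0)$.
- (b) (Instrument) $\mathcal H_{A_j}$ is complete for $X_{A_{j+1}}(0)$.

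**Remark 2.5.** Both conditions involve observed variables only. In an acyclic graph one may add one variable at a time. Condition (b) then asks the whole upstream history to be informative about a single new variable. One may also take $m=1$, in which case (a) concerns only the roots.

**Root dynamics.** A root block has no upstream instrument, so it needs a separate condition. We offer two alternatives.

**Definition 2.6 (Reversible type).** A root block $D$ has *reversible type* if $P_D$ is self-adjoint on $L^2(\pi_D)$ and, when $k$ is even, positive semidefinite.

Positive semidefiniteness says that no function of the block has negative lag-one autocorrelation. Examples are binary chains and Gaussian AR(1) processes with positive autocorrelation, and reversible continuous-time Markov processes read at integer times.

**Definition 2.7 (Additive type).** A root block $D$ with real variables $Z=X_D$ has *additive type* if:

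1. $Z(t)=f(Z(t-1))+N(t)$, where $f$ is bounded and measurable and $N(t)$ has a density;
2. $Z(0)$ and $Z(k)$ are complete for each other;
3. either $f$ is almost everywhere the gradient of a convex function, or the observed block has no symmetry.

A *symmetry* is a measurable map $u$, not $\pi_D$-almost everywhere the identity, such that $(u(Z(0)),u(Z(k)))$ has the law of $(Z(0),Z(k))$.

Both $f$ and the noise law are unknown. For a single root variable, the first option in condition 3 holds whenever $f$ is nondecreasing.

## 3 Structural identifiability

We proceed in three steps. Proposition 3.1 identifies the roots and their dynamics. Proposition 3.2 turns known upstream dynamics into knowledge of the staggered series. Theorem 3.3 uses that series to identify the remaining mechanisms.

**Proposition 3.1 (Identifiability of the roots).** *Consider two models with the same observed law, both satisfying Assumption 2.2. They have the same ancestral sets and root blocks. For a root block $D$:*

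1. *If the models have the same $k$, and $D$ has reversible type in both, they have the same $P_D$.*
2. *If $D$ has additive type in both, they have the same $P_D$ and the same $k$.*

Now let $A$ be ancestral with known kernel, let $B=V\setminus A$, and put
$$Y(t)=\big(X_A(t),X_B(t+1)\big).$$
The process $Y$ is again Markov, because $X_A$ evolves without reference to $X_B$. We can compute its $k$-step transition by moving $X_A$ one step backward and one step forward.

For the backward step, $X_A(k)$ is a proxy of $X_A(k-1)$ with known error mechanism $P_A$. Inverting it gives the law of $(X(0),Y(k-1))$, and hence the kernel
$$K(x,\cdot)=\mathbb P\big(Y(k-1)\in\cdot\mid X(0)=x\big).$$
For the forward step, advancing the first coordinate of $Y(0)$ by $P_A$ produces $X(1)$. Time invariance then gives
$$\mathbb P\big(Y(k)\in\cdot\mid Y(0)=(a,b)\big)=\int P_A(a,da')\,K\big((a',b),\cdot\big).\tag{2}$$

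**Proposition 3.2 (Identifiability of the staggered series).** *Consider two models with the same observed law and possibly different subsampling factors. Suppose that $A$ is ancestral in both, that they have the same $P_A$, and that $X_A(k)$ is complete for $X_A(0)$. Then $(Y(nk))_{n\in\mathbb Z}$, formed in each model with its own factor, has the same law in both.*

The staggered series contains $(\mathcal H_A,X_B(1))$, and the observed series contains $(\mathcal H_A,X(0))$. One step of the dynamics links them. For $i\notin A$ and measurable $C$,
$$\mathbb P\big(X_i(1)\in C\mid\mathcal H_A\big)=E\big[P_i(X(0),C)\mid\mathcal H_A\big].\tag{3}$$
This equation is linear in the unknown mechanism, whatever the value of $k$. Solving it gives our main result.

**Theorem 3.3 (Identifiability of the mechanisms and the summary graph).** *Consider models (1) satisfying Assumptions 2.2 and 2.4.*

1. *The observed law and the kernels of the root blocks determine every mechanism $P_i$ and the summary graph. This holds whether or not $k$ is known.*
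2. *Among models with a given $k$ whose root blocks have reversible type, all mechanisms and the summary graph are identifiable.*
3. *Among models with arbitrary $k$ whose root blocks have additive type, $k$, all mechanisms and the summary graph are identifiable.*

**Remark 3.4.** Compared with [1, Theorem 3.5], the conclusion is the full one-step law, and cycles are allowed. Faithfulness and self causation are weakened to Assumption 2.2. Smoothness and insolubility of the proxy equation are not needed. In return, we assume stationarity and a root condition, and our completeness conditions concern sets of variables instead of causal pairs. The two sets of hypotheses are therefore not nested.

**Remark 3.5.** Part 1 applies directly when the roots are designed stimuli with known dynamics. The two types can also be mixed if the type of each block is specified: one additive block reveals $k$, and the others may then be reversible.

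## 4 Discovery algorithm

The results above translate into the following procedure.

> **Algorithm 1: Recover the mechanisms and the summary graph**
>
> **Input:** the law of $(X(0),X(k))$, and $k$. The root blocks have reversible type.
>
> 1. Declare $A$ ancestral when $X_A(k)\perp X_{V\setminus A}(0)\mid X_A(0)$. Find the root blocks and a chain satisfying Assumption 2.4.
> 2. For each root block, take the self-adjoint $k$-th root of its observed transition operator, choosing the positive root when $k$ is even.
> 3. For $j=0,\dots,m-1$, with $A=A_j$:
>    - (a) invert $P_A$ to obtain $K$, and compute the law of the staggered series from (2);
>    - (b) for each $i\in A_{j+1}\setminus A_j$, solve (3) for $P_i$ as a function of $x_{A_{j+1}}$.
> 4. Return the mechanisms, and the edges $j\to i$ for which $X_i(1)\not\perp X_j(0)\mid X_{V\setminus\{j\}}(0)$.

Long trajectories are not required, since the law of the history is computed from the law of a pair. On finite state spaces, steps 2 and 3 consist of a matrix root, matrix inversion and least squares.

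**Proposition 4.1 (Estimation).** *Fix a model as in Theorem 3.3(2), with finite state spaces, strictly positive mechanisms and $R\neq V$. Apply Algorithm 1 to the empirical law of $n$ independent copies of $(X(0),X(k))$, deciding independences and ranks with threshold $n^{-1/4}$. The summary graph is recovered with probability tending to one, and the mechanisms are estimated with error $O_{\mathbb P}(n^{-1/2})$.*

## 5 Examples

We now examine when the assumptions hold and what happens when they fail.

### 5.1 Nonparametric models

Assumption 2.4(b) may seem to require at least as many roots as downstream variables. It does not, because the history has unbounded length. Even a single binary root can be complete for an arbitrarily large network with feedback.

**Proposition 5.1.** *Fix $k$ and parent sets such that $i\in\mathbf{PA}_i$ for all $i$, the root blocks are single variables, and $R\ne V$. In each family below, all roots have reversible type.*

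1. *Let $\Theta_q$ consist of the strictly positive mechanisms on an alphabet of size $q\ge2$ whose root tables are symmetric and positive definite. Assumptions 2.2 and 2.4 hold, with $m=1$, outside a Lebesgue null subset of $\Theta_q$.*
2. *For $M>1$, let $\Theta$ consist of the mechanisms on $[0,1]$ with densities between $1/M$ and $M$ whose root kernels are symmetric and positive semidefinite. Assumptions 2.2 and 2.4 hold, with $m=1$, on a dense $G_\delta$ subset of $\Theta$ in the $L^2$ metric.*

This proposition only measures how restrictive the assumptions are. Theorem 3.3 applies to every model that satisfies them.

**Example 5.2 (Additive roots).** Let $f(z)=W^\top\tanh(Wz)$ with $W$ invertible, and let the noise have a Gaussian density $\gamma$. The map $f$ is a bounded, injective gradient of a convex function, and it has open range.

If $g$ is bounded and $(g*\gamma)\circ f=0$ almost everywhere, analyticity gives $g*\gamma=0$, so $g=0$. If $E[g(Z(0))\mid Z(1)]=0$, the image under $f$ of the signed measure $g\,d\pi_D$ has zero convolution with $\gamma$, so again $g=0$. Iterating these two facts $k$ times shows that the block has additive type.

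### 5.2 Linear Gaussian models

Let $X(t)=FX(t-1)+N(t)$, where $F$ has spectral radius below one and $N(t)\sim\mathcal N(0,\Delta)$, with $\Delta$ diagonal and positive definite. The parents are given by the nonzero entries of $F$. Here the instrument condition follows from controllability of the system from its roots.

**Proposition 5.3.** *Suppose that the root blocks are single variables and that $F^k$ has distinct eigenvalues. Then Assumption 2.2 holds. With $m=1$:*

- *Assumption 2.4(a) holds if $F_{rr}\ne0$ for all $r\in R$;*
- *Assumption 2.4(b) holds if no complex left eigenvector of $F$ vanishes on $R$.*

*A root $r$ has reversible type if $F_{rr}\ge0$ or $k$ is odd.*

For acyclic graphs, these additional conditions can all be removed. This covers the faithful models of Example 1.1.

**Proposition 5.4.** *Fix $k$. Among stationary linear Gaussian models with an acyclic summary graph, self causation and faithfulness to the full time DAG, the summary graph is identifiable. The matrix $F$ is identifiable for odd $k$. For even $k$, it is identifiable up to one sign on each connected component of the graph.*

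### 5.3 The conditions are needed

**Proposition 5.5.** *For every even $k$, Theorem 3.3(2) becomes false, even for the summary graph alone, if any one of the following is deleted: positive semidefiniteness of the roots, Assumption 2.4(a), or Assumption 2.4(b).*

## 6 Conclusion

Under completeness and weak faithfulness, all ambiguity caused by subsampling lies in the root blocks. Once their dynamics are fixed, linear equations determine every other mechanism, including those on feedback loops.

**Limitation and future work.** We identify an unknown $k$ only through an additive root. Our estimation guarantee is for finite state spaces, and the algorithm can take time exponential in $d$. In continuous spaces, the two inversions will need regularization. We have not evaluated the method on data.

# Appendix

When two models are compared, primes mark the objects of the second.

## A Structural identifiability

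### A.1 Proof of Proposition 3.1: Identifiability of the roots

If $A$ is ancestral, then $X_A(k)$ is a function of $X_A(0)$ and later noises, so $X_A(k)\perp X_{V\setminus A}(0)\mid X_A(0)$. Assumption 2.2(b) gives the converse. Hence the observed law determines the ancestral sets and the root blocks.

Fix a root block $D$. Write $Z=X_D$, $\nu=\pi_D$ and $H\psi(z)=E[\psi(Z(1))\mid Z(0)=z]$. The observed transition operator is $Q=H^k=(H')^{k'}$.

**Reversible type.** The map $s\mapsto s^k$ has a continuous inverse on $[-1,1]$ for odd $k$, and on $[0,1]$ for even $k$. The spectra of $H$ and $H'$ lie in the relevant interval. The spectral theorem gives $H=Q^{1/k}=H'$.

**Additive type.** We identify the noise, then $f$, then $k$.

*Step 1: the noise.* For bounded measurable $h$ and $\zeta\in\mathbb C^D$, put
$$M_h(\zeta)=E\big[h(Z(0))\exp\{\zeta\cdot f(Z(k-1))\}\big].$$
Since $f$ is bounded, $M_h$ is entire of exponential type. Let $\varphi$ be the characteristic function of the noise. For real $\xi$,
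$$M_h(i\xi)\varphi(\xi)=E\big[h(Z(0))e^{i\xi\cdot Z(k)}\big]=M'_h(i\xi)\varphi'(\xi).\tag{4}$$
Both characteristic functions are nonzero near the origin. Analytic continuation therefore gives $M_hM'_g=M'_hM_g$ on $\mathbb C^D$ for all bounded $g,h$.

The functions $M_h$ have no common zero. Indeed, a common zero $\zeta$ would give $H^{k-1}e^{\zeta\cdot f}=0$, hence $Qe^{\zeta\cdot f}=0$. This contradicts completeness of $Z(0)$ for $Z(k)$, applied to real and imaginary parts. The same holds for the $M_h'$.

Consequently the ratios $M_h'/M_h$ patch together to one entire function $w$ with $M'_h=wM_h$ for all $h$. This function has no zeros, and $w(0)=1$. Write $w=e^\ell$ with $\ell$ entire and $\ell(0)=0$.

On each complex line through the origin, $w=M_1'/M_1$ is an entire quotient of functions of order at most one, so it has order at most one. By Hadamard's factorization theorem, $\ell$ is linear on that line. All homogeneous terms of $\ell$ of degree at least two therefore vanish, and $\ell(\zeta)=c\cdot\zeta$. The vector $c$ is real because $w>0$ on $\mathbb R^D$.

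Replace $(f',N')$ by $(f'-c,N'+c)$. This leaves the second model unchanged and preserves the property of being a convex gradient. Now $M_h=M_h'$ for all $h$. Equation (4) and the absence of common zeros give $\varphi=\varphi'$. Also, by stationarity, $M_1=M_1'$ says that $f$ and $f'$ push $\nu$ forward to the same measure.

*Step 2: the function $f$.* Suppose first that $f$ and $f'$ are convex gradients. McCann's theorem [16] states that if a probability measure $\nu$ has a density, two convex gradients with the same pushforward of $\nu$ agree $\nu$-almost everywhere. Our $\nu$ has a density because the noise does, so $f=f'$.

Otherwise, condition 3 of Definition 2.7 says that the common observed block has no symmetry. The variable $Z(k)$ depends on $Z(0)$ only through $f(Z(0))$. Thus, for bounded $h$, the function $h_0=h-E_\nu[h\mid f]$ satisfies $E[h_0(Z(0))\mid Z(k)]=0$, and completeness gives $h_0=0$. Applying this to the arctangent of each coordinate yields a measurable $g$ with $g\circ f=\mathrm{id}$ almost everywhere.

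Put $u=g\circ f'$. Since $f$ and $f'$ have the same pushforward, $u$ preserves $\nu$ and $f\circ u=f'$ almost everywhere. With $U\psi=\psi\circ u$, we get $H'=UH$. Both $H$ and $H'$ commute with $Q$, so
$$UQH=H'Q=QH'=QUH.$$
Completeness of $Z(k)$ for $Z(0)$ says that no nonzero bounded function annihilates $Q(L^\infty)$. By the Hahn–Banach theorem, $Q(L^\infty)$, and hence the larger space $H(L^\infty)$, is dense in $L^1(\nu)$. Since $U$ and $Q$ are contractions of $L^1(\nu)$, it follows that $UQ=QU$. For bounded $a,b$,
$$E\big[a(u(Z(0)))\,b(u(Z(k)))\big]=\int Ua\cdot QUb\,d\nu=\int U(a\cdot Qb)\,d\nu=E\big[a(Z(0))\,b(Z(k))\big].$$
As there is no symmetry, $u=\mathrm{id}$ and $f=f'$. In both cases $H=H'$.

*Step 3: the factor $k$.* Suppose that $r=k'-k>0$. Then $Q(H^r\psi-\psi)=0$ for bounded $\psi$, so $H^r\psi=\psi$ by completeness. Hence $E[(\psi(Z(r))-\psi(Z(0)))^2]=0$ for all such $\psi$, and $Z(r)=Z(0)$ almost surely. The noise $N(r)=Z(0)-f(Z(r-1))$ is then a function of a past from which it is independent. It must be constant, although it has a density. The case $k>k'$ is symmetric, so $k=k'$. ∎

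### A.2 Proof of Proposition 3.2: Identifiability of the staggered series

*Step 1: moving backward.* Let $S=(X(0),X_B(k))$. The noise $N_A(k)$ is independent of $(S,X_A(k-1))$. Since $A$ is ancestral, the conditional law of $X_A(k)$ given this pair is $P_A(X_A(k-1),\cdot)$.

For measurable $C$, let $h(a)=\mathbb P(S\in C\mid X_A(k-1)=a)$. Then, for bounded $\psi$,
$$E\big[\mathbf 1_C(S)\,\psi(X_A(k))\big]=\int h\cdot P_A\psi\,d\pi_A .$$
The left side is determined by the observed law. The two models share $P_A$ and $\pi_A$, so $\int(h-h')P_A\psi\,d\pi_A=0$. Taking $\psi=P_A^{k-1}\chi$ for arbitrary bounded $\chi$ gives
$$E\big[(h-h')(X_A(0))\mid X_A(k)\big]=0.$$
By completeness, $h=h'$. Thus $(X(0),Y(k-1))$ has the same law in both models. In particular, they share $K$ and the stationary law of $Y$.

*Step 2: moving forward.* By time invariance and the Markov property, the conditional law of $Y(k)$ given $(X(s))_{s\le1}$ is $K(X(1),\cdot)$. The variable $Y(0)$ is a function of this past. Since $N_A(1)$ is independent of $Y(0)$, the conditional law of $X(1)$ given $Y(0)=(a,b)$ is $P_A(a,\cdot)\otimes\delta_b$. This proves (2). The choice of version of $K$ is immaterial because $X(1)$ has law $\pi$. Hence the models share the law of $(Y(0),Y(k))$.

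*Step 3: the whole series.* The variable $Y(t+1)$ is a fixed function of $Y(t)$ and $(N_A(t+1),N_B(t+2))$. These noises are independent of $(Y(s))_{s\le t}$. So $(Y(nk))_n$ is a stationary Markov chain, and its law is determined by that of $(Y(0),Y(k))$. ∎

### A.3 Proof of Theorem 3.3: Identifiability of the mechanisms and the summary graph

Take two models with the same observed law and the same root kernels. By Proposition 3.1, the sets $A_0,\dots,A_m$ chosen for the first model are ancestral in both. We prove $P_{A_j}=P'_{A_j}$ by induction on $j$. For $j=0$, this kernel is the product of the root kernels.

Assume the claim for some $j<m$, and put $A=A_j$. Fix $i\in A_{j+1}\setminus A$ and a measurable set $C$. Equation (3) holds in each model by the Markov and tower properties. By Assumption 2.4(a) and Proposition 3.2, its left side is the same function of the history in both models. The law of $(\mathcal H_A,X(0))$ is observed, so it is also the same. Subtracting the two equations gives
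$$E\big[P_i(X(0),C)-P_i'(X(0),C)\mid\mathcal H_A\big]=0 .$$
The difference is bounded. It depends only on $X_{A_{j+1}}(0)$, because $A_{j+1}$ is ancestral in both models. By Assumption 2.4(b), it vanishes almost surely. Letting $C$ run over a countable generating algebra gives $P_i=P_i'$, which completes the induction.

The models now share the law of $(X(0),X(1))$. For $j\ne i$, model (1) and Assumption 2.2(a) show that $j\to i$ exactly when $X_i(1)\not\perp X_j(0)\mid X_{V\setminus\{j\}}(0)$. So the summary graphs agree, proving part 1. Parts 2 and 3 follow from part 1 and Proposition 3.1. ∎

## B Discovery algorithm

### B.1 Proof of Proposition 4.1: Estimation

We first show that finite histories suffice. Fix $j$, and let $Q$ be the observed transition matrix on $A_{j+1}$. Let $\mathcal S_l$ be the span of the row vectors
$$\mathbb P\big((X_{A_j}(-lk),\dots,X_{A_j}(0))=w,\ X_{A_{j+1}}(0)=\cdot\,\big)$$
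over all words $w$ of length $l+1$. Summing over the earliest letter gives $\mathcal S_l\subseteq\mathcal S_{l+1}$. Also, $\mathcal S_{l+1}$ is spanned by the vectors $vQI_a$, where $v\in\mathcal S_l$ and $I_a$ is the diagonal indicator of $\{x_{A_j}=a\}$. The spaces therefore stop growing after their first equality. Assumption 2.4(b) is thus a full column rank condition on histories no longer than the number of states.

The empirical law has error $O_{\mathbb P}(n^{-1/2})$. Independence discrepancies $p(u,v,w)p(w)-p(u,w)p(v,w)$ and the relevant singular values are locally Lipschitz in this law. Thresholding makes all the finitely many decisions in step 1 correctly, with probability tending to one.

For a root block $D$, let $J$ be the symmetrized joint table of $(X_D(0),X_D(k))$, and let $\Lambda$ be the diagonal matrix of its row sums. Step 2 computes
$$\Lambda^{-1/2}\big(\Lambda^{-1/2}J\Lambda^{-1/2}\big)^{1/k}\Lambda^{1/2}.$$
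The true $J$ is invertible by Assumption 2.4(a), and is positive definite when $k$ is even. This map is therefore smooth near the truth.

Step 3 consists of products, divisions by positive probabilities, inversion of the nonsingular matrix $P_{A_j}$, and least squares with full column rank. Each operation is smooth near the truth, so the estimated mechanisms have error $O_{\mathbb P}(n^{-1/2})$. The thresholded decisions in step 4 are then also correct with probability tending to one. ∎

## C Examples

### C.1 Proof of Proposition 5.1: Nonparametric models

**Part 1.** The set $\Theta_q$ is open and convex in its affine hull. All probabilities of the stationary chain at finitely many times are rational functions on it. Assumption 2.4(a) holds everywhere, since the root tables are invertible.

Failure of a condition in Assumption 2.2 forces polynomial identities in the tables. For (a), they say that $P_i$ does not depend on $x_j$. For (b), they say that the $k$-step transition of $X_A$ does not depend on $x_{V\setminus A}$; here choose an edge $j\to i$ entering $A$. In either case the identities fail when $i$ copies $j$ and all other variables keep their values. This point is in the closure of $\Theta_q$, so the identities define a null set.

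For Assumption 2.4(b), we construct a finite word $w_x$ of root observations, ending at time $0$, for each state $x$. It suffices that the matrix
$$\Gamma_{xy}=\mathbb P(w_x\text{ is observed},\ X(0)=y)$$
be nonsingular. Its determinant is rational in the tables, so one nonsingular example is enough.

Label the non-root variables $1,\dots,n$ so that each has a designated parent that is a root or has a smaller label. Let variable $j$ copy that parent with probability $\varepsilon_j\in(0,1)$, and otherwise keep its value. Put $\delta=1/(4n+2)$. Choose $\varepsilon_1,L_1,\varepsilon_2,L_2,\dots$ in this order, as follows:

- Take $\varepsilon_j$ so small that $\varepsilon_jk(L_1+\cdots+L_{j-1}+j)<\delta$.
- Take $L_j$ so large that, if all roots hold a common value $c$ for $kL_j$ steps, variable $j$ ends at $c$ with probability above $1-\delta$, from any initial state.

The second choice is possible because the state in which variables $1,\dots,j$ all equal $c$ is then absorbing and reachable from every state.

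The word $w_x$ has phases $j=n,n-1,\dots,1$. Phase $j$ consists of $L_j+1$ consecutive observations in which all roots equal $x_j$. A final observation, at time $0$, equals $x_R$.

Condition on the initial state and on any root path that agrees with $w_x$ and is constant within each phase. Variable $j$ ends its phase at $x_j$ with probability above $1-\delta$. There are $k(L_1+\cdots+L_{j-1}+j)$ steps left, so it later changes with probability below $\delta$. Hence $X(0)=x$ with probability above $1-2n\delta$. These finitely many strict inequalities survive a small perturbation that makes the non-root tables positive.

Give each root the table $(1-\eta)I+(\eta/q)\mathbf 1\mathbf 1^\top$. Given $w_x$, the roots are constant within all phases with probability at least $(1-\eta)^{k|R|\sum_jL_j}$. This exceeds $1-\delta$ for small $\eta>0$. Therefore
$$\mathbb P(X(0)=x\mid w_x)>1-(2n+1)\delta=\tfrac12 .$$
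So $\Gamma$ is strictly diagonally dominant and nonsingular.

**Part 2.** The space $\Theta$ is closed in a product of $L^2$ spaces, hence complete. Transition densities over any fixed number of steps depend continuously on the mechanisms in $L^2$. So does the stationary density: it is bounded by $M^d$, and the lower bound $M^{-d}$ gives geometric convergence to it, uniformly over $\Theta$.

For a finite word $w$ of dyadic boxes in $[0,1]^R$, let $\gamma_w$ be the density of the measure $\mathbb P(\text{the root observations lie in }w,\ X(0)\in\cdot)$. It is also continuous in the mechanisms. Assumption 2.4(b) holds if the $\gamma_w$ have dense span in $L^2([0,1]^d)$. Assumption 2.4(a) holds if $P_R^k$ has dense range in $L^2([0,1]^R)$.

For a dyadic step function $e$ and an integer $l\ge1$, the condition that $e$ lie at distance less than $1/l$ from the relevant span or range is open. Each condition in Assumption 2.2 is also open, since it says that a transition density lies outside a closed subspace of $L^2$. By Baire's theorem, it remains to show that each of these countably many open sets is dense.

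Average given mechanisms over a dyadic grid of mesh $1/q$, fine enough to approximate them and to make $e$ constant on cells. Averaging preserves all constraints defining $\Theta$. The resulting tables lie in the closure of
$$\Theta_q\cap\{\text{all entries lie strictly between }1/(qM)\text{ and }M/q\}.$$
To see this, mix them with the tables in which each variable keeps its value with a small probability and is otherwise uniform. We may therefore perturb them within $\Theta$ to avoid the null set of part 1.

For the perturbed mechanisms, the cell indices follow the finite chain, and positions within cells are independent and uniform. Assumption 2.2 holds. Since $\Gamma$ and the root tables are nonsingular, the span and the range contain all step functions on their grids, including $e$. This proves density. ∎

### C.2 Proof of Proposition 5.3: Linear Gaussian models

Let $\Sigma$ be the stationary covariance. It is positive definite, which gives Assumption 2.2(a). If $X_A(k)\perp X_{V\setminus A}(0)\mid X_A(0)$, then $(F^k)_{A,V\setminus A}=0$. Since $F$ commutes with $F^k$, whose eigenvalues are distinct, $F$ is a polynomial in $F^k$. It therefore has the same zero block, and $A$ is ancestral. This proves Assumption 2.2(b).

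We use the fact that a bounded function whose convolution with a nondegenerate Gaussian density vanishes is zero almost everywhere. Given $X_R(k)$, the vector $X_R(0)$ is nondegenerate Gaussian with mean $(F_{rr}^kX_r(k))_{r\in R}$. This gives Assumption 2.4(a) when all $F_{rr}\ne0$.

Given $\mathcal H_R$, the vector $X_{V\setminus R}(0)$ is Gaussian with a fixed positive definite covariance. If $E[X(0)\mid\mathcal H_R]$ has nonsingular covariance, the same fact, applied for almost every value of $X_R(0)$, gives Assumption 2.4(b). Otherwise the space
$$\{v\in\mathbb C^d:\ v^\top F^{nk}\Sigma e_r=0\text{ for all }n\ge0,\ r\in R\}$$
is nonzero. It is invariant under $(F^k)^\top$, so it contains a left eigenvector $v$ of $F^k$. This is also a left eigenvector of $F$, say with eigenvalue $\mu$. From $\Sigma=F\Sigma F^\top+\Delta$ and $F^\top e_r=F_{rr}e_r$, we get
$$v_r\Delta_{rr}=(1-\mu F_{rr})\,v^\top\Sigma e_r=0\qquad(r\in R).$$
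So $v$ vanishes on $R$, contrary to the hypothesis.

Finally, the transition operator of a root $r$ is diagonal in the Hermite basis, with eigenvalues $F_{rr}^n$ for $n\ge0$. This gives the last claim. ∎

### C.3 Proof of Proposition 5.4: Acyclic Gaussian models

Take two such models with the same observed law. By Remark 2.3 and Proposition 3.1, they have the same ancestral sets, and hence a common topological order $1,\dots,d$. Both matrices are triangular and $F^k=(F')^k$. Thus $F'_{ii}=s_iF_{ii}\ne0$ with $s_i=\pm1$, and all $s_i=1$ when $k$ is odd.

We prove by induction on $i$ that $F'_{ij}=s_iF_{ij}$ for all $j$, and that $s_j=s_i$ whenever $j\to i$. This implies the proposition.

Let $A$ be a connected component of the common graph on $\{1,\dots,i-1\}$. It is ancestral, and by induction $F'_{AA}=sF_{AA}$ for a single sign $s$. If $i$ has no parent in $A$ in either model, then $F_{iA}=F'_{iA}=0$. So suppose that it has one in at least one model.

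Temporarily replace $F'$ by $F''=sF'$. Since $s^k=1$, this preserves the observed law. The two kernels on $A$ now agree, because their coefficients and stationary covariances do. As $F_{AA}$ is invertible, the Gaussian convolution argument of C.2 shows that $X_A(k)$ is complete for $X_A(0)$. By Proposition 3.2, the models share $E[X_i(1)\mid\mathcal H_A]$.

The other components of $\{1,\dots,i-1\}$ are centred and independent of the process $X_A$. Hence
$$\sum_{j\in A}(F_{ij}-F''_{ij})X_j(0)+(F_{ii}-F''_{ii})\,E[X_i(0)\mid\mathcal H_A]=0.\tag{5}$$
In a model where $j\in A$ is a parent of $i$, the path $X_j(-k)\to X_i(1-k)\to\cdots\to X_i(0)$ is open given $X_A(0)$. By faithfulness and Gaussianity, $E[X_i(0)\mid\mathcal H_A]$ is not a linear function of $X_A(0)$. Equation (5) therefore forces $F''_{ii}=F_{ii}$, and then $F''_{iA}=F_{iA}$. That is, $s_i=s$ and $F'_{iA}=s_iF_{iA}$. Applying this to every component $A$ completes the induction. ∎

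### C.4 Proof of Proposition 5.5: Counterexamples

Let $\Pi_1$ and $\Pi_2$ be the matrices of the commuting permutations $(12)(34)$ and $(14)(23)$. Put $G=0.4I+0.2\Pi_1+0.1\Pi_2$. Its eigenvalues are $0.7,0.5,0.3,0.1$, and its eigenvectors can be scaled to have all entries $\pm1$.

On the variables $(R_1,R_2,Z_1,\dots,Z_4)$, take standard Gaussian noise and
$$F=\begin{pmatrix}0.6&0&0\\0&\lambda&0\\e_1+e_2&e_1-e_2&G\end{pmatrix},\qquad S=\begin{pmatrix}1&0&0\\0&-1&0\\0&0&\Pi_1\end{pmatrix},\qquad F'=SF,$$
where $\lambda\in\{0,0.2\}$.

The matrix $S$ is an orthogonal involution that commutes with $F$. Hence $(F')^k=F^k$ for even $k$, and both models have stationary covariance $\sum_{n\ge0}F^n(F^n)^\top$. Their observed laws are equal. Their graphs differ, since
$$\Pi_1G=0.2I+0.4\Pi_1+0.1\Pi_1\Pi_2,$$
and $\Pi_1\Pi_2$ represents $(13)(24)$. The edge $Z_4\to Z_1$ is present only in the first model.

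The eigenvalues of $F^k$ are distinct, so $F$ and $F'$ have the same left eigenvectors. One that vanishes on the roots would have the form $(0,0,w)$, with $w$ an eigenvector of $G$ orthogonal to $e_1+e_2$ and $e_1-e_2$. This would give $w_1=w_2=0$, which is impossible. By Proposition 5.3, both models satisfy Assumptions 2.2 and 2.4(b). We obtain three counterexamples.

1. Take $\lambda=0.2$. Assumption 2.4(a) holds, and all root kernels are self-adjoint. The only failed hypothesis is positive semidefiniteness for $R_2$ in the second model.
2. Take $\lambda=0$. All roots have reversible type. The only failed hypothesis is Assumption 2.4(a).
3. Delete $R_2$ from both models. The observed laws still agree and the graphs still differ, by the same computation. Proposition 5.3 gives every hypothesis except Assumption 2.4(b). ∎
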